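# Sharp Flatness Thresholds for Bayes Type Estimators with Locally Ellipsoidal Losses in Smooth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayes type estimators for a fixed loss $\phi(\rho(z,\theta))$ in smooth quasi-likelihood models with a bounded parameter set. Here $\rho^2$ is a smooth nondegenerate divergence, and $\phi$ is any nondecreasing function with $\phi(0+)=0<\phi(r)$ for $r>0$. The Bayes type estimator is asymptotically equivalent to the M-estimator if $x^2\log\int_0^x r\,d\phi(r)\to0$ as $x\to0$. The M-estimator asymptotically minimizes the posterior risk if $x\log\phi(x)\to0$. Both conditions are necessary when the model has a unique least informative direction and is skewed in it. For such models we also find the exact rate and the bias in that direction when $\phi(r)=\exp(-r^{-\beta})$. The results are applied to ergodic diffusion processes.

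## 1 Introduction

Since Le Cam [8], Bayes estimators and maximum likelihood estimators in regular models have been regarded as asymptotically interchangeable. This has two meanings: their difference is negligible, and the maximum likelihood estimator is nearly Bayes. Classical versions are due to Bickel and Yahav [2], Chao [3], and Ibragimov and Has'minskii [7]. Yoshida [15] developed the theory for quasi-likelihoods, and Ogihara [9] extended it to bowl-shaped losses.

These results restrict the loss in one of two ways. In [7], [9] and [12, Theorem 10.8], the loss is rescaled with the sample size. Unless it is homogeneous, the resulting estimator need not be Bayes for any fixed loss. Results for fixed losses assume power behavior near the diagonal. The recent theorem of Requadt, Li and Munk [10] allows losses that are not translation invariant, but it requires two-sided power bounds and so excludes even $r\log(1/r)$. For smooth or power-type losses, second order effects are studied in [5] and [14]. Moderate deviations for unscaled losses are studied in [4]. I know of no necessary and sufficient condition on a fixed loss in this literature.

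We give such conditions for losses $\phi(\rho(z,\theta))$, where $\rho^2$ is a smooth nondegenerate divergence, in any fixed dimension. Apart from being monotone, positive and vanishing at $0+$, the function $\phi$ is arbitrary. The model is assumed three times differentiable, and necessity requires a skewness condition. Let $b_T$ be the scale of the information. For $\phi(r)=\exp(-r^{-\beta})$ and a skewed model, the results give four regimes.

| Range | Bayes type estimator | M-estimator asymptotically minimizes the posterior risk |
|---|---|---|
| $\beta<1$ | equivalent to the M-estimator | yes |
| $1\le\beta<2$ | equivalent to the M-estimator | no |
| $\beta=2$ | differs from it by a bias of order $b_T^{-1/2}$ | no |
| $\beta>2$ | differs from it by a bias of order $b_T^{-2/(\beta+2)}$ | no |

The reason is that a flat loss draws its risk from a distance $r\gg b_T^{-1/2}$, far in the tail of the posterior. There the cubic term of the log-likelihood changes the risk once $b_Tr^3$ is of order one, and it moves the minimizer by order $r^2$. The Bernstein–von Mises theorem gives no information at this distance.

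We instead split the loss into spheres and compare the posterior density at reflected points of each sphere. The comparison is in the spirit of Anderson's inequality [1] and of the moving plane method. In one dimension it reduces to balancing the likelihood at the two ends of an interval, as in Huber [6]. Losses built on non-Euclidean norms are not covered, and our smoothness assumptions are stronger than those of [10].

Section 2 states the results, Section 3 treats diffusion processes, and Section 4 contains the proofs.

## 2 Main results

Let $\Theta\subset\mathbb R^d$ be bounded and open, and let $B\subset\Theta$ be a closed ball centered at $\theta^*$. For $T\in\mathbb N$, let $H_T$ be a random function that is continuous on $\bar\Theta$ and $C^3$ on $B$. Given $b_T\to\infty$, put
$$Y_T=\frac{H_T-H_T(\theta^*)}{b_T},\qquad \|f\|=\sup_{\bar\Theta}|f|+\sum_{i=1}^3\sup_B|\partial^if|.$$
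The following conditions are assumed throughout this section.

**[A1]** There is a nonrandom $Y$, continuous on $\bar\Theta$ and $C^3$ on $B$, such that $\|Y_T-Y\|\to0$ in probability. Moreover, $Y(\theta)<0$ for $\theta\ne\theta^*$, and $\Gamma=-\partial^2Y(\theta^*)$ is positive definite.

**[A2]** The prior density $\pi$ is bounded on $\Theta$, and is positive and $C^1$ on $B$.

**[A3]** The function $D=\rho^2:\bar\Theta^2\to[0,\infty)$ is continuous, vanishes exactly on the diagonal, and is $C^\infty$ on $B^2$. The matrix $G=\frac12\partial_\theta^2D(z,\theta)|_{z=\theta=\theta^*}$ is positive definite.

Condition [A3] holds for $|z-\theta|^2$. In sufficiently smooth identifiable models it also holds for the squared Hellinger distance and the Kullback–Leibler divergence.

A *profile* is a nondecreasing function $\phi:[0,\infty)\to[0,1]$. Since $\rho$ is bounded, the bound $1$ is only a normalization. A profile is *proper* if $\phi(0+)=0$ and $\phi(r)>0$ for $r>0$. The M-estimator $\hat\theta_T$ maximizes $H_T$ on $\bar\Theta$. The Bayes type estimator $\tilde\theta_T$, assumed to exist, is any measurable minimizer on $\bar\Theta$ of
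$$R_T(z)=\int_\Theta\phi(\rho(z,\theta))\,e^{H_T(\theta)}\pi(\theta)\,d\theta .$$
Define
$$\Delta(x)=\int_{(0,x]}r\,d\phi(r),\qquad x(b,\phi)=\inf\{x>0:\ \Delta(x)\ge e^{-bx^2}\}.$$

The first result is a finite-sample bound that is uniform in the loss.

**Theorem 1.** *There are $\epsilon_0,C>0$, depending only on $Y,\pi,D$, such that on the event $\{\|Y_T-Y\|\le\epsilon_0\}$,*
$$|\tilde\theta_T-\hat\theta_T|\le C\,x(b_T,\phi)^2$$
*simultaneously for all profiles with $x(b_T,\phi)\le\epsilon_0$.*

A converse needs some asymmetry, because all even losses of the usual kind give the same estimator when the posterior is symmetric and unimodal [11]. Let $\lambda$ be the smallest eigenvalue of $G^{-1}\Gamma$. Let $\mathcal E$ be the set of its eigenvectors $e$ with $G[e,e]=1$. For $e\in\mathcal E$, put
$$\tau(e)=-\tfrac16\,\partial_\theta^3\Big\{Y+\tfrac\lambda2D(\theta^*,\cdot)\Big\}(\theta^*)[e^{\otimes3}].$$
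Each of the next two conditions includes the requirement $\sup_Tb_{T+1}/b_T<\infty$.

**[S1]** The eigenvalue $\lambda$ is simple, and $\tau(e)\ne0$.

**[S2]** The minimizers of $\tau$ on $\mathcal E$ lie in an open half-space whose boundary contains $0$. Moreover, $\partial Y_T(\theta^*)$ and $\partial^2Y_T(\theta^*)+\Gamma$ are $o_p(b_T^{-1/4})$.

For $d=1$ and $\rho=|z-\theta|$, the skewness requirement is just $Y'''(\theta^*)\ne0$. Condition [S2] allows intrinsic losses, for which $G$ is proportional to $\Gamma$.

**Theorem 2.** *Let $\phi$ be a fixed proper profile, let $\beta>0$, and put $\gamma=2/(\beta+2)$.*

1. *If $x^\beta\log\Delta(x)\to0$ as $x\to0$, then $\tilde\theta_T-\hat\theta_T=o_p(b_T^{-\gamma})$. If $x^\beta\log\Delta(x)$ is bounded near $0$, then $\tilde\theta_T-\hat\theta_T=O_p(b_T^{-\gamma})$.*
2. *Both converses hold under [S1]. They also hold under [S2] if $\beta\ge2$.*

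Taking $\beta=2$ gives the criterion for equivalence.

**Corollary 1.** *Let $\phi$ be a fixed proper profile, and assume [S1] or [S2]. Then $\sqrt{b_T}(\tilde\theta_T-\hat\theta_T)\to0$ in probability if and only if*
$$\lim_{x\to0}x^2\log\Delta(x)=0.\tag{2.1}$$

In a regular i.i.d. model, an estimator is best regular exactly when it is equivalent to an efficient maximum likelihood estimator [12, Lemma 8.14]. In that setting, under [S1] or [S2], condition (2.1) therefore characterizes efficiency.

Suppose in addition that $P(\|Y_T-Y\|>\epsilon)=O(b_T^{-L})$ for all $\epsilon,L>0$. Since $\Theta$ is bounded, Theorem 1 then shows that (2.1) gives convergence in every $L^q$.

The second meaning of interchangeability has a different threshold.

**Theorem 3.** *Let $\phi$ be a fixed proper profile. If $x\log\phi(x)\to0$ as $x\to0$, then $R_T(\hat\theta_T)/\inf_zR_T(z)\to1$ in probability. Under [S1] the converse holds.*

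The last result identifies the bias.

**Theorem 4.** *Let $\lambda$ be simple and $e\in\mathcal E$. Consider either of the following cases.*

(a) *The profile is fixed, $-\log\Delta(x)\sim x^{-\beta}$ for some $\beta>0$, and $r_T=(\beta/(\lambda b_T))^{1/(\beta+2)}$.*

(b) *The profile is $1\{r>r_T\}$, or a fixed multiple of $(r-r_T)_+^p$ with $p>0$. Here $r_T\to0$ and $b_Tr_T^2/\log b_T\to\infty$.*

*Then $\tilde\theta_T-\hat\theta_T=O_p(r_T^2)$, and*
$$r_T^{-2}\,G[e,\tilde\theta_T-\hat\theta_T]\to-\tau(e)/\lambda\quad\text{in probability.}$$

Case (a) includes $\phi(r)=\exp(-r^{-\beta})$. Case (b) includes Bayesian versions of maximum probability estimators [13], and losses with a tolerance zone. In case (b), if $\tau(e)\neq0$, equivalence to the M-estimator holds exactly when $r_T=o(b_T^{-1/4})$.

**Example 1.**

1. Let $\phi$ be proper with $\phi(r)\le Cr^\alpha$ for some $\alpha>0$. Choosing $s$ with $Cs^\alpha=\phi(x)/2$ gives
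$$c\,\phi(x)^{1+1/\alpha}\le s(\phi(x)-\phi(s))\le\Delta(x)\le x\phi(2x).$$
Hence $\Delta$ may be replaced by $\phi$ in Theorem 2. Profiles behaving like $r\log(1/r)$ near $0$ are covered.

2. In general the replacement is not allowed. Let $s_0=\infty$, $s_1=1/2$ and $s_{k+1}=\exp(-s_k^{-3})$ for $k\ge1$. Let $\phi=1/k$ on $[s_k,s_{k-1})$. This profile vanishes more slowly than any power. Yet $\Delta(s_k/2)\le s_{k+1}$, so under [S1] the sequence $\sqrt{b_T}(\tilde\theta_T-\hat\theta_T)$ is not even tight.

3. For every $D$, some regular i.i.d. model satisfies [S1]. Choose $\Gamma$ with $\lambda$ simple, put $y=\theta-\theta^*$, and observe $N(m(\theta),I_{2d})$ variables with
$$m(\theta)=2^{-1/2}\big(\Gamma^{1/2}y,\ \Gamma^{1/2}(y+t\,G[e,y]^2e)\big).$$
Then $Y=-|m|^2/2$, and $\tau(e)$ is a constant plus $t\lambda/2$. So (2.1) is necessary and sufficient for equivalence in all i.i.d. models satisfying [A1].

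## 3 An application to ergodic diffusion processes

Let $X$ be a stationary solution of
$$dX_t=\mu(X_t,\theta_2^*)\,dt+\sigma(X_t,\theta_1^*)\,dW_t ,$$
with invariant law $\varpi$, and put $\Sigma=\sigma\sigma^\top$. We observe $X$ at times $ih$, $0\le i\le n$. Here $h=h_n$ satisfies $nh^2\to0$ and $nh\ge n^\epsilon$ for some $\epsilon>0$.

We adopt the setting and conditions [D1]–[D4] of [9, Section 3]:

- The parameter sets are bounded, convex and open, and satisfy Sobolev's inequalities.
- The process is exponentially mixing and has moments of all orders.
- The coefficients are Lipschitz in $x$, and $\Sigma$ is uniformly elliptic. The derivatives $\partial_{\theta_2}^i\mu$ and $\partial_x^j\partial_{\theta_1}^i\sigma$, for $i\le4$ and $j\le2$, are continuous and of polynomial growth. The coefficients extend continuously to the closed parameter sets.
- The functions below satisfy $Y^k(\theta_k)\le-c|\theta_k-\theta_k^*|^2$, where a star denotes evaluation at the true parameter:

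$$Y^1(\theta_1)=-\frac12\int\Big\{\operatorname{tr}(\Sigma^{-1}\Sigma^*-I)+\log\frac{\det\Sigma}{\det\Sigma^*}\Big\}d\varpi,\qquad Y^2(\theta_2)=-\frac12\int(\Sigma^*)^{-1}[(\mu-\mu^*)^{\otimes2}]\,d\varpi .$$

Write $\delta_iX=X_{ih}-X_{(i-1)h}$. With coefficients evaluated at $X_{(i-1)h}$, the quasi-log-likelihood is
$$H_n(\theta_1,\theta_2)=-\frac12\sum_{i=1}^n\Big\{h^{-1}\Sigma^{-1}[(\delta_iX-h\mu)^{\otimes2}]+\log\det\Sigma\Big\}.$$
Let $(\hat\theta^1_n,\hat\theta^2_n)$ maximize it, and put $\Gamma^k=-\partial^2Y^k(\theta_k^*)$.

For $k=1,2$, fix a prior and a divergence $D_k$ satisfying [A2] and [A3], and a proper profile $\phi_k$. Fix any $\theta_2^\star\in\Theta_2$. Define $\tilde\theta_n^1$ from $H_n(\cdot,\theta_2^\star)$, and then $\tilde\theta_n^2$ from $H_n(\tilde\theta_n^1,\cdot)$.

**Theorem 5.** *Under these conditions, if $\phi_1$ and $\phi_2$ satisfy (2.1), then*
$$\big(\sqrt n(\tilde\theta_n^1-\theta_1^*),\ \sqrt{nh}(\tilde\theta_n^2-\theta_2^*)\big)\to^d N\big(0,\operatorname{diag}((\Gamma^1)^{-1},(\Gamma^2)^{-1})\big).$$
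*If $(Y^1,D_1)$ satisfies [S1] with $b_n=n$, then $\sqrt n(\tilde\theta_n^1-\hat\theta_n^1)\to0$ in probability if and only if $\phi_1$ satisfies (2.1).*

For example, let $X$ be scalar with $\sigma(x,\theta_1)=\sqrt{\theta_1}\,s(x)$, and let $\rho=|z-\theta_1|$. Then $\lambda=1/(2\theta_1^{*2})$ and $\tau(1)=-1/(3\theta_1^{*3})$. For the smooth loss $\exp(-|z-\theta_1|^{-2})$, Theorem 4 gives
$$\sqrt n(\tilde\theta_n^1-\theta_1^*)\to^d N\big(4/3,\ 2\theta_1^{*2}\big).$$

## 4 Proofs

We write $b=b_T$ and often drop the index $T$. Constants $c,C>0$ may change from line to line. Through the proof of Theorem 1 they depend only on $Y,\pi,D$.

Assume that $\|Y_T-Y\|$ is small. Then $\hat\theta$ is a critical point near $\theta^*$, and $p=e^{H_T-H_T(\hat\theta)}\pi$ satisfies
$$p(\theta)\le Ce^{-cb|\theta-\hat\theta|^2}\ \text{ on }\Theta,\qquad p(\theta)\ge ce^{-Cb|\theta-\hat\theta|^2}\ \text{ on }B.\tag{4.1}$$
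We normalize the risk as $R(z)=\int\phi(\rho(z,\theta))p(\theta)\,d\theta$.

**Local coordinates.** By Taylor's formula, $D(z,\theta)=S(z,\theta)[(\theta-z)^{\otimes2}]$ near $(\theta^*,\theta^*)$, with $S$ smooth and positive definite. Invert the map $\theta\mapsto v=S^{1/2}(\theta-z)$. This gives a ball $N$ about $\theta^*$, a radius $r_0\in(0,1)$, and a smooth map $\Xi$ with
$$\Xi(z,0)=z,\qquad\rho(z,\Xi(z,v))=|v|.$$
For $z\in N$, the map $\Xi(z,\cdot)$ is a diffeomorphism from $\{|v|\le r_0\}$ onto $\{\rho(z,\cdot)\le r_0\}\subset B$. Also, $\rho(z,\theta)\asymp|z-\theta|$ whenever one of the two points lies in $N$.

Put $A(z)=\partial_v\Xi(z,0)$. For a unit vector $a$, the field $\xi_a(v)=(\partial_v\Xi)^{-1}(\partial_z\Xi)A(z)a$ satisfies
$$|\xi_a(v)-a|\le C_1|v|$$
for a fixed constant $C_1$.

In these coordinates the posterior density is
$$q_z(v)=p(\Xi(z,v))\,|\det\partial_v\Xi(z,v)|=q_z(0)e^{-bU(v)},\qquad U=V+\chi/b .$$
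Here $V(v)=Y_T(z)-Y_T(\Xi(z,v))$, $\chi(0)=0$ and $|\nabla\chi|\le C$. Let $g=\nabla V(0)$ and $Q=\nabla^2V(0)$. After shrinking $N$ and $r_0$, we have $|g|\asymp|z-\hat\theta|$, $cI\le\nabla^2V\le CI$, and
$$|\nabla U(v)-g-Qv|\le C(|v|^2+1/b).\tag{4.2}$$

Let $M(r)=\int_{|v|=r}e^{-bU}dS$, where $dS$ is counting measure if $d=1$. Then
$$c\,r^{d-1}e^{-Cbr^2}\le M(r)\le C\,r^{d-1}e^{b|g|r-cbr^2}.\tag{4.3}$$
The lower bound uses Jensen's inequality to remove the linear term.

Let $P_r$ and $E_r$ refer to $\omega=v/r$ under the probability $e^{-bU}dS/M(r)$ on $\{|v|=r\}$. Pairing $v$ with $-v$ gives
$$|E_r\omega|\le Cbr.\tag{4.4}$$
Call a radius $r\le r_0$ *good for $a$* if $E_r[a\cdot\omega]\ge(C_1+1)r$. Finally, define a measure on $(0,r_0]$ by
$$\nu(dr)=rM(r)\,d\phi(r).$$

**Lemma 1.** *After decreasing $r_0$, there is a constant $K$ with the following property. For each $z\in N$ there is a unit vector $a$ for which every $r\le r_0$ with $|g|\ge K(r^2+1/b)$ is good.*

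*Proof.* Choose orthonormal coordinates in which $Q$ is diagonal and $g_1\ge|g|/\sqrt d$. Let $a=(-1,0,\dots,0)$. For large $K$, (4.2) gives on $\{|v|\le r\}$
$$\partial_1U(v)\ge g_1/2+Q_{11}v_1,\qquad|\nabla U(v)|\le C(g_1+r).$$
Integrating along chords, $U(v_1,v')-U(-v_1,v')\ge g_1v_1$ for $v_1>0$. Pairing the ends of each chord yields
$$E_r[a\cdot\omega]\ge E_r\big[|\omega_1|\tanh(bg_1r|\omega_1|/2)\big].\tag{4.5}$$

Suppose $d\ge2$, and write $\omega=(\sin t,\zeta\cos t)$ with $|t|\le\pi/2$ and $|\zeta|=1$. Given $\zeta$, the density of $t$ is proportional to $e^{f(t)}\cos^{d-2}t$, where $f(t)=-bU(r\omega)$. For $|t|\le1$,
$$f'(t)\le-brg_1/4+C_2br(g_1+r)|t|,$$
with a constant $C_2\ge1$. Put
$$t_0=\frac{g_1}{4C_2(g_1+r)},\qquad t_1=\min\{1,(br(g_1+r))^{-1/2}\},\qquad s=\max(t_0,t_1).$$
If $s=t_0$, then $f$ is nonincreasing on $[-s,s]$. If $s=t_1$, then $f$ increases by at most $2C_2$ on any subinterval of $[-s,s]$. In both cases the mass of $[-s/2,s/2]$ is at most $C$ times that of $[-s,-s/2]$. Hence $P_r(|t|\ge s/2)\ge c$, and (4.5) gives
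$$E_r[a\cdot\omega]\ge c\min(t_0,\ bg_1rt_1^2)\ge c\min(1,\ g_1/r,\ bg_1r)\ge c\min(1,Kr).$$
For $d=1$ the last bound follows directly from (4.5). The constant $c$ is independent of $K$ and remains valid when $r_0$ is decreased. Take $r_0\le c/(C_1+1)$ and $K\ge(C_1+1)/c$. ∎

Let $x=x(b,\phi)\le1/3$. By right continuity, $e^{-bx^2}\le\Delta(x)\le x$. Since $d\phi$ has mass at most one, Jensen's inequality applies, and we obtain
$$bx^2\ge\max\big(1,\tfrac13\log b\big),\qquad\int_{(0,x]}r^d\,d\phi\ge\Delta(x)^d\ge e^{-dbx^2}.\tag{4.6}$$

**Lemma 2.** *Let $\delta>0$. If $\|Y_T-Y\|$ and $x(b,\phi)$ are small enough, then $|\tilde\theta-\hat\theta|<\delta$. Moreover, at $z=\tilde\theta$, every Borel set $W$ of radii that are good for one unit vector $a$ satisfies*
$$\nu(W)\le Cb\,\nu(W^c)+e^{-cb}.\tag{4.7}$$

*Proof.* Let $x=x(b,\phi)$ and suppose $|z-\hat\theta|\ge\delta$. Take a ball $B'$ about $\hat\theta$ whose radius is small in terms of $\delta$. For small $x$, we have $\rho(z,\theta)>\max\{x,\rho(\hat\theta,\theta)\}$ on $B'$, and $B'$ contains $\{\rho(\hat\theta,\cdot)\le x\}$. By (4.1) and (4.6),
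$$R(z)-R(\hat\theta)\ge\int_{(0,x]}d\phi(r)\int_{\rho(\hat\theta,\theta)<r}p\ -\int_{\Theta\setminus B'}p\ \ge\ ce^{-Cbx^2}-Ce^{-c_\delta b}.$$
This is positive for small $x$, because $b\ge x^{-2}$. The first claim follows.

For $z$ in a small fixed ball about $\hat\theta$, put
$$F(z)=\int_{(0,r_0]}d\phi(r)\int_{\rho(z,\theta)\le r}p .$$
The level sets $\{\rho(z,\cdot)=r\}$ with $r\le r_0$ are null. Therefore
$$R(z)=\phi(r_0+)\int p-F(z)+O(e^{-cb}).$$
Differentiating the moving domains in the coordinates $v$ gives
$$\nabla F(z)\cdot A(z)a=\int_{(0,r_0]}d\phi(r)\int_{|v|=r}q_z(v)\,\omega\cdot\xi_a(v)\,dS.\tag{4.8}$$
The function $q_z$ is bounded and $Cb$-Lipschitz in $z$. So $\nabla F$ is $Cb$-Lipschitz. Since $\tilde\theta$ maximizes $F$ locally up to $Ce^{-cb}$, it follows that $|\nabla F(\tilde\theta)|\le C\sqrt b\,e^{-cb/2}$.

Divide (4.8) by $q_{\tilde\theta}(0)\ge ce^{-Cb\delta^2}$, with $\delta$ small. We obtain
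$$\int_{(0,r_0]}\big(E_r[a\cdot\omega]-C_1r\big)M(r)\,d\phi(r)\le e^{-cb}.$$
The bracket is at least $r$ on $W$. By (4.4), it is at least $-Cbr$ elsewhere. ∎

**Proof of Theorem 1.** Take $z=\tilde\theta$, $x=x(b,\phi)$ and $r_1=(|g|/2K)^{1/2}$. By Lemma 2, $r_1$ is as small as we wish. It suffices to show $r_1\le Cx$, so assume $r_1\ge x$.

Then $r_1^2\ge1/b$, and by Lemma 1 all radii in $(0,r_1]$ are good for one vector $a$. For $r>r_1$ we have $|g|\le2Kr_1r$, so (4.3) gives $M(r)\le Ce^{-cbr_1^2}$. By (4.3), (4.6) and (4.7),
$$ce^{-Cbx^2}\le\nu((0,x])\le Cb\,e^{-cbr_1^2}+e^{-cb}.$$
Taking logarithms and using (4.6) gives $r_1\le Cx$. ∎

For the remaining asymptotic statements we pass to almost surely convergent subsequences. Thus we may work on one path along which $\|Y_T-Y\|\to0$, and along which the $o_p$ terms in [S2] are $o$ terms.

If $z\to\theta^*$, then $V\to V_*=-Y(\Xi(\theta^*,\cdot))$ in $C^3$. Let $A_*=A(\theta^*)$, so that $A_*^\top GA_*=I$. The Hessian $\Gamma_*=A_*^\top\Gamma A_*$ of $V_*$ at $0$ has smallest eigenvalue $\lambda$. Let $\Psi$ be the cubic Taylor term of $V_*$.

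For $e\in\mathcal E$ and $e_*=A_*^{-1}e$, we have $|e_*|=1$ and
$$\Psi(e_*)=\tau(e).$$
Indeed, $-Y-\frac\lambda2D(\theta^*,\cdot)$ becomes $V_*-\frac\lambda2|v|^2$ in the new coordinates. Its gradient vanishes and its Hessian annihilates $e$. Hence the quadratic part of $\Xi$ does not affect its cubic term along $e$.

**Lemma 3.** *Let $\lambda$ be simple, $\tau=\tau(e)$, $z\to\theta^*$, and $K',\delta>0$. Let $\underline r_T$ satisfy $b\underline r_T^2/\log b\to\infty$. For every small $\kappa>0$ there are $r_2,c_\kappa>0$ such that the following hold for large $T$, whenever $\underline r_T\le r\le r_2$ and $|g|\le K'r^2$.*

1. *If $|\omega-e_*|\le\kappa$, then $|U(r\omega)-U(-r\omega)-2r(g\cdot e_*+\tau r^2)|\le\delta r^3$.*
2. *$P_r(\min_\pm|\omega\mp e_*|>\kappa)\le C_\kappa e^{-c_\kappa br^2}$.*
3. *If $\varsigma(g\cdot e_*+\tau r^2)\ge\delta r^2$ for a sign $\varsigma$, then $r$ is good for $-\varsigma e_*$.*

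*Proof.* By Taylor's formula,
$$U(r\omega)=r\,g\cdot\omega+\tfrac12r^2Q[\omega,\omega]+r^3(\Psi(\omega)+\varepsilon)+O(r/b).\tag{4.9}$$
Here $\varepsilon$ is uniformly small when $r_2$ is small and $T$ is large, and $r/b=o(r^3)$. Taking the odd part proves 1.

Outside the two caps, $\Gamma_*[\omega,\omega]\ge\lambda+c\kappa^2$. On a smaller cap of fixed size, $\Gamma_*[\omega,\omega]\le\lambda+c\kappa^2/2$. Since $Q\to\Gamma_*$, (4.9) proves 2.

For 3, pair $\omega$ with $-\omega$ on the caps. Parts 1 and 2 give
$$E_r[-\varsigma e_*\cdot\omega]\ge\tfrac14\tanh(\delta br^3/2)-C_\kappa e^{-c_\kappa br^2}.$$
This is at least $(C_1+1)r$, because $r_2$ is small and $br^2/\log b\to\infty$. ∎

**Lemma 4.** *Let $\phi$ be fixed and proper, and assume [S1]. There are nonrandom $\eta,c>0$ with the following property. Suppose that along a subsequence $x=x_T\to0$ and*
$$bx^2/\log b\to\infty,\qquad bx^2\le\eta\log\frac{\Delta(x)}{\Delta(x/2)}.$$
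*Then eventually $|\tilde\theta-\hat\theta|\ge cx^2$. The same holds under [S2] if also $\liminf b^{1/4}x>0$.*

*Proof.* Properness gives $x(b,\phi)\to0$, so Lemma 2 applies and $z=\tilde\theta\to\theta^*$. Suppose $|g|\le c_0x^2$ infinitely often, where $c_0$ is a small constant. We claim that for some fixed $r_2>0$, all radii in $W=(x/2,r_2]$ are good for one vector.

Under [S1], this is Lemma 3 with $\varsigma=\operatorname{sign}\tau$ and $\delta=|\tau|/2$.

Under [S2], we have $z-\theta^*=o(x)$, and hence $Q-\Gamma_*=o(x)$. For $r\in W$, (4.9) becomes
$$\frac{U(r\omega)-\lambda r^2/2}{r^3}=\frac{\Gamma_*[\omega,\omega]-\lambda}{2r}+\Psi(\omega)+\varepsilon' ,$$
where $\varepsilon'$ is uniformly small for small $c_0,r_2$ and large $T$. Let $m_0$ be the minimum of $\Psi$ on $A_*^{-1}\mathcal E$. Choose a unit vector $a$ and $c_3>0$ with $a\cdot\omega>2c_3$ at every minimizer.

By compactness there is $\delta>0$ such that, for small $r$, the sum of the first two terms on the right is at least $m_0+4\delta$ on $\{a\cdot\omega\le c_3\}$. Within distance $r$ of a minimizer, it is at most $m_0+\delta$. Taking $|\varepsilon'|\le\delta$, we obtain
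$$P_r(a\cdot\omega\le c_3)\le Cr^{1-d}e^{-\delta br^3}.$$
This tends to zero uniformly on $W$, since $br^3\ge cb^{1/4}$. Thus $E_r[a\cdot\omega]\ge c_3/2$, which proves the claim.

The radii above $r_2$ have exponentially small mass by (4.3). So (4.7) gives
$$\nu(W)\le Cb\,\nu((0,x/2])+e^{-cb}.\tag{4.10}$$
By (4.3) again,
$$\nu((0,x/2])\le Cx^{d-1}e^{bx^2}\Delta(x/2),\qquad \nu(W)\ge cx^{d-1}e^{-Cbx^2}(\Delta(x)-\Delta(x/2)).$$
For small $\eta$, the first term on the right of (4.10) is therefore $o(\nu(W))$.

Since $d\phi$ charges every interval $(0,s]$, we also have $\nu(W)\ge c_se^{-Cbs^2}$ eventually, for each small $s>0$. So the second term is $o(\nu(W))$ as well. This contradicts (4.10). ∎

**Proof of Theorem 2.** For $x=t\,b^{-1/(\beta+2)}$, the inequality $x(b,\phi)\le x$ is equivalent to $-x^\beta\log\Delta(x)\le t^{\beta+2}$. Part 1 now follows from Theorem 1.

For part 2, put $\ell(x)=\log(\Delta(x)/\Delta(x/2))$. Summing over dyadic scales gives
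$$\limsup_{x\to0}\big(-x^\beta\log\Delta(x)\big)\le\frac1{2^\beta-1}\limsup_{x\to0}x^\beta\ell(x).\tag{4.11}$$
If $x^\beta\log\Delta(x)\not\to0$, there are therefore $x_k\to0$ and a positive constant sequence $h_k\le x_k^\beta\ell(x_k)$. If $x^\beta\log\Delta(x)$ is unbounded, we can instead take $h_k\to\infty$, with $h_k\le\log(1/x_k)$ as well.

Since $b_{T+1}/b_T$ is bounded, we can choose $T_k$ with
$$b_{T_k}\le\eta h_kx_k^{-\beta-2}\le Cb_{T_k}.$$
The hypotheses of Lemma 4 hold, including the additional one when $\beta\ge2$. Hence, with probability tending to one,
$$b_{T_k}^\gamma|\tilde\theta_{T_k}-\hat\theta_{T_k}|\ge c\,h_k^\gamma .$$
This proves both converses. ∎

**Proof of Theorem 3.** If $s\to0$ and $bs^2\ge\log b$, integrating over $\{s\le\rho(\hat\theta,\cdot)\le2s\}$ gives
$$R(\hat\theta)\ge\phi(s)e^{-Cbs^2}.\tag{4.12}$$

*Sufficiency.* Take $s=\delta_Tb^{-1/3}$, with $\delta_T\to0$ so slowly that $\phi(s)\ge e^{-bs^2}$ and $bs^2\ge\log b$. By (4.1) and (4.12), for a large constant $K_1$ the region $|\theta-\hat\theta|>K_1s$ has mass $o(R(\hat\theta))$.

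If $|z-\hat\theta|\ge K_2s$ with $K_2$ large, then $\rho(z,\cdot)\ge\rho(\hat\theta,\cdot)$ off that region. Hence $R(z)\ge(1-o(1))R(\hat\theta)$ for such $z$.

Now let $|z-\hat\theta|\le K_2s$, and put $v_z=A(\hat\theta)^{-1}(z-\hat\theta)$. For $|v|\le K_3s$,
$$\Xi(z,v)=\hat\theta+A(\hat\theta)(v+v_z)+O(s^2).$$
Let $\hat Q$ be the matrix $Q$ at $\hat\theta$. Since $bs^3\to0$, and the tails are negligible for large $K_3$, we have uniformly in $z$
$$R(z)=(1+o(1))\,q_{\hat\theta}(0)\int_{\mathbb R^d}\phi(|v|)\,e^{-b\hat Q[(v+v_z)^{\otimes2}]/2}dv+o(R(\hat\theta)).$$
Anderson's inequality [1] says that translating a symmetric convex set cannot increase its centered Gaussian measure. So the integral is smallest at $v_z=0$, and sufficiency follows.

*Necessity.* Suppose $x\log\phi(x)\not\to0$. As in (4.11), there are $h_0>0$ and $x=x_k\to0$ with $\phi(x/2)\le e^{-h_0/x}\phi(x)$. Choose $T_k$ with $b\le\eta x^{-3}\le Cb$, where $\eta$ is small. By (4.12), $\phi(x/2)=o(R(\hat\theta))$. Properness also gives $R(\hat\theta)\ge e^{-o(b)}$.

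Choose the sign of $e$ so that $\tau=\tau(e)>0$. Put $\delta_0=\tau/(16\lambda)$ and $z=\hat\theta-\delta_0x^2e$. By the two preceding estimates, radii outside $[x/2,r_2]$ contribute $o(R(\hat\theta))$ to $R(z)$, for any fixed $r_2$. It is thus enough to find $r_2,c>0$ such that
$$\int_{|v|=r}q_z\,dS\le(1-c)\int_{|v|=r}q_{\hat\theta}\,dS\qquad(x/2\le r\le r_2).\tag{4.13}$$

Let $u=\tau br^3$ and $y=\delta_0\lambda bx^2r$. Then $y\le u/4$, $u\ge u_0$ and $y\ge y_0$, for constants $u_0,y_0>0$. Differentiating along the segment from $\hat\theta$ to $z$, and using $\Gamma[e,A_*\omega]=\lambda\,e_*\cdot\omega$, gives
$$\log\frac{q_z(r\omega)}{q_{\hat\theta}(r\omega)}=y\big(e_*\cdot\omega+o(1)+O(r)\big).$$

Apply Lemma 3 at $\hat\theta$, where $g=0$, with $\delta=\tau$. The cap at $e_*$ has at most $e^{-u}$ times the probability of the opposite cap. Hence the ratio of the two integrals in (4.13) is at most
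$$e^{\varepsilon y}\,\frac{\cosh(u/2-y)}{\cosh(u/2)}+C_\kappa e^{2y-c_\kappa br^2},$$
where $\varepsilon$ can be made arbitrarily small through $\kappa$ and $r_2$. The fraction is at most $\exp(-y\tanh(u_0/4))$. The last term tends to zero uniformly, since $y=o(br^2)$.

Taking $\varepsilon=\frac12\tanh(u_0/4)$ proves (4.13). Thus $\limsup R(z)/R(\hat\theta)\le1-c$ along $T_k$. ∎

**Proof of Theorem 4.** For $t\ne1$,
$$-\frac{\log\Delta(tr_T)}{br_T^2}\to I(t).$$
In case (a), $I(t)=\lambda t^{-\beta}/\beta$. In case (b), $I=\infty$ on $(0,1)$ and $I=0$ on $(1,\infty)$. Put $J(t)=I(t)+\lambda t^2/2$ and $m=J(1+)$. In both cases, the infimum of $J$ outside any neighborhood of $1$ exceeds $m$.

Since $I(t)<t^2$ for large $t$, we have $x(b,\phi)=O(r_T)$. Theorem 1 gives the first claim, and $|g|=O(r_T^2)$ at $z=\tilde\theta$. By (4.9), for each fixed $t_2$,
$$M(r)=r^{d-1}\exp\{-\lambda br^2/2+o(br_T^2)\}\qquad\text{uniformly for }r\le t_2r_T .$$

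Let $W_\epsilon=((1-\epsilon)r_T,(1+\epsilon)r_T]$. For $\epsilon'\le\epsilon$ we have $I(1-\epsilon')>I(1+\epsilon')$, and so
$$\nu(W_{\epsilon'})\ge\exp\{-(J(1+\epsilon')+o(1))br_T^2\}.$$
Letting $\epsilon'\to0$ gives $\nu(W_\epsilon)\ge\exp\{-(m+o(1))br_T^2\}$.

For $0\le s<s'\le t_2$, we have
$$\nu((sr_T,s'r_T])\le\Delta(s'r_T)\exp\{-(\lambda s^2/2-o(1))br_T^2\}.$$
Use this bound on a fine finite partition, and use (4.3) beyond $t_2r_T$ with $t_2$ large. We get $\nu(W_\epsilon^c)\le\exp\{-(m+c_\epsilon)br_T^2\}$ for some $c_\epsilon>0$. Consequently
$$b\,\nu(W_\epsilon^c)+e^{-cb}=o(\nu(W_\epsilon)).\tag{4.14}$$

Suppose $g\cdot e_*/r_T^2$ has a limit point different from $-\tau(e)$. Along the corresponding subsequence, Lemma 3 shows that for small $\epsilon$ all radii in $W_\epsilon$ are good for one vector. Then (4.14) contradicts (4.7). Hence $g\cdot e_*/r_T^2\to-\tau(e)$. Finally,
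$$g\cdot e_*=\Gamma[e,\tilde\theta-\hat\theta]+o(r_T^2)=\lambda\,G[e,\tilde\theta-\hat\theta]+o(r_T^2).\qquad∎$$

**Proof of Theorem 5.** Let $f(x,\theta)$ and $\partial_\theta f$ be continuous and of polynomial growth in $x$, uniformly in $\theta$. Write $f_i=f(X_{(i-1)h},\theta)$, and consider
$$\frac1n\sum f_i,\qquad\frac1{nh}\sum f_i\,\delta_iX,\qquad\frac1{nh}\sum f_i\,(\delta_iX)^{\otimes2}.$$
The first average converges to $\int f\,d\varpi$ by mixing. By Itô's formula and the Burkholder–Davis–Gundy inequality, the other two differ from the averages of $f\mu^*$ and $f\Sigma^*$ by $O((nh)^{-1/2}+h^{1/2})$ in every $L^q$. The $\theta$-derivatives of all three are bounded in every $L^q$. Sobolev's inequality therefore makes the convergence uniform in $\theta$, in probability.

Apply this to $H_n$ and its derivatives up to order three. It gives [A1] for $H_n(\cdot,\theta_2^\star)$, with $b_n=n$ and limit $Y^1$. By Theorem 1, $\tilde\theta_n^1$ is consistent. The same uniform convergence then gives [A1] for $H_n(\tilde\theta_n^1,\cdot)$, with $b_n=nh$ and limit $Y^2$. Let $\check\theta_n^1$ and $\check\theta_n^2$ maximize these two functions.

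We use two known facts. The joint estimator $(\hat\theta_n^1,\hat\theta_n^2)$ has the normal limit stated in the theorem [15, Theorem 13]. Also, $\sup_\theta|\partial_{\theta_1}\partial_{\theta_2}H_n|=o_p(\sqrt n)$ [9, proof of Theorem 3].

The second fact gives $\partial_{\theta_1}H_n(\hat\theta_n^1,\theta_2^\star)=o_p(\sqrt n)$, and hence $\check\theta_n^1-\hat\theta_n^1=o_p(n^{-1/2})$. Theorem 2 now yields both assertions about the first component.

If $\phi_1$ satisfies (2.1), the same bound gives $\partial_{\theta_2}H_n(\tilde\theta_n^1,\hat\theta_n^2)=o_p(1)$. Hence $\check\theta_n^2-\hat\theta_n^2=o_p((nh)^{-1})$. A second application of Theorem 2 completes the proof. ∎
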